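# On the Global Convergence of a Linesearch Interior-Point Newton Method without Nonsingularity or a Dual Feasibility Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Argáez and Tapia globalized the primal-dual interior-point Newton method by following the quasi-central path, which ignores the gradient of the Lagrangian. Their theory requires a nonsingular Jacobian at the limit point. We modify their method, using an elastic formulation and a new merit function, and remove this requirement. The perturbation parameter may be chosen arbitrarily at every iteration between zero and a fixed fraction of the average complementarity, and the gradient of the Lagrangian is never tested.

We assume locally Lipschitz first derivatives, bounded primal iterates, bounded and suitably convexified Hessian approximations, and an infeasible origin, which can always be arranged. Then either the multipliers are bounded and every limit point is a KKT point, or some limit point is an infeasible stationary point of the constraint violation or a feasible point with no local error bound. With suitable algorithmic choices, convergence is q-quadratic at solutions that satisfy the standard assumptions and strict complementarity for the elastic variables.

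**Key words:** Interior-point method, primal-dual method, quasi-central path, barrier parameter, error bound.

## 1 Introduction

An interior-point Newton method for a nonconvex program must decide when to reduce its perturbation parameter $\mu$. Argáez and Tapia [2] proposed to base this decision on feasibility and complementarity alone. These two conditions define their quasi-central path. The theorem on which their theory rests [2, Theorem 6.1] states that, for fixed $\mu$, a limit point of the inner loop is quasi-central if the Jacobian of the Karush-Kuhn-Tucker (KKT) system is nonsingular there. KKT points are then obtained by letting $\mu\to0$. The hypothesis cannot simply be deleted. Wächter and Biegler [24] showed that steps which solve the linearized equality constraints, and are then shortened to remain interior, can stall at infeasible points of a well-posed problem.

Later theories avoid nonsingularity by controlling $\mu$ closely. The methods of [4, 5, 9] reduce $\mu$ only after a barrier subproblem has been solved approximately, and this includes a test on the gradient of the Lagrangian. The nonconvex complexity bound of [10] is for a fixed $\mu$. The single-loop methods of [7] prescribe a slowly decreasing sequence. Nocedal, Wächter and Waltz [15] allow a free choice of $\mu$, but obtain convergence by monitoring progress and reverting to the classical rule. In [8, 23], $\mu$ follows the complementarity gap, but the dual residual is kept below a multiple of the gap and nonsingularity is assumed. The method of [20] uses a specific perturbation and assumes linearly independent active gradients.

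The closest results on free perturbations that we know are those of Wang, Monteiro and Pang [25] and Monteiro and Pang [14]. They allow any centering parameter between zero and a fixed bound. However, their potential function contains the dual residual, and they require a nonsingular Jacobian at every interior point. This fails even for a problem in one nonnegative variable if the objective has negative curvature somewhere.

In this work we obtain the same freedom with no nonsingularity and no test on the dual residual. The perturbation may be any nonnegative vector whose sum is at most a fixed fraction of the complementarity gap. It need not be monotone, and it may be zero. Under the assumptions of Section 6.1, we prove that the gap and the dual residual tend to zero along the whole sequence. If every limit point is feasible and satisfies a local error bound, then every limit point is a KKT point and the multipliers are bounded (Theorem 6.3).

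To our knowledge this is the first such theorem for nonconvex programs that holds for all these perturbations without a fallback rule. The zero perturbation gives a primal-dual affine-scaling method whose convergence needs neither nondegeneracy, nor strict complementarity, nor isolated stationary points.

The main new observation is Theorem 6.2. If primal and dual variables share a steplength and the merit function decreases sufficiently, then the gap can vanish only if the steplengths have an infinite sum. This in turn forces the dual residual to zero.

Several ingredients are borrowed. The elastic formulation follows [6, 9]. Our penalty term is an exponential of the Tanabe-Todd-Ye potential [19, 21], which was used to control affine-scaling steps in linear programming in [13, 22]. Adding a complementarity term to the objective appears in [2, 18]. The contraction of the dual residual by the factor $1-\alpha$ is familiar from linear programming [12]. The connection between error bounds and exact penalties is classical [3], and error bounds have been used to bound multipliers in augmented Lagrangian methods [1].

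Sections 2 to 5 develop the method. Section 6 contains the global theory and Section 7 the local rate.

## 2 The nonlinear programming problem

### 2.1 Optimality conditions

We study

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\ge0, \tag{2.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives. The columns of $\nabla h$ are the constraint gradients, $\Omega$ is the feasible set, $e$ is a vector of ones, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ is the Euclidean norm. The KKT conditions are

$$F(x,y,z)\equiv\begin{pmatrix}\nabla f(x)+\nabla h(x)y-z\\ h(x)\\ Xz\end{pmatrix}=0,\qquad (x,z)\ge0. \tag{2.2}$$

**Definition 2.1** A point $x\ge0$ is *stationary for the constraint violation* if there are $y$ and $z\ge0$ such that

$$\nabla h(x)y=z,\qquad Xz=0,\qquad \|y\|_\infty\le1,\qquad y^Th(x)=\|h(x)\|_1. \tag{2.3}$$

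These are the first-order conditions for minimizing $\|h(x)\|_1$ over $x\ge0$.

### 2.2 Regularity assumptions

The *standard assumptions* at a KKT point are Lipschitz continuous Hessians nearby, linear independence of the active gradients, second-order sufficiency, and strict complementarity. They imply that $F'$ is nonsingular [8]. We need them only in Section 7. The global theory uses a much weaker condition.

**Definition 2.2** The *error bound* holds at $x^*\in\Omega$ if there is a constant $C$ such that $\operatorname{dist}(x,\Omega)\le C\|h(x)\|_1$ for all $x\ge0$ near $x^*$.

The error bound follows from the Mangasarian-Fromovitz constraint qualification [17]. It holds at every feasible point when $h$ is affine [11].

### 2.3 The elastic problem

For a weight $\theta>0$, consider

$$\text{minimize } \varphi\equiv\theta f(x)+e^T(u+w)\quad\text{subject to}\quad h(x)-u+w=0,\quad (x,u,w)\ge0. \tag{2.4}$$

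If $y$ is the multiplier of the equality constraints, then the multipliers of $u$ and $w$ are $e-y$ and $e+y$. Put $N=n+2m$, $v=(x,u,w,y,z)$, and

$$\xi=(x,u,w),\qquad \zeta=(z,e-y,e+y),\qquad p_i=\xi_i\zeta_i,\qquad g=\sum_{i=1}^Np_i .$$

We call $g$ the *gap* and

$$r=\theta\nabla f(x)+\nabla h(x)y-z$$

the *dual residual*. For $t\in\mathbb R^N$ with $t\ge0$, the perturbed KKT conditions of (2.4) are

$$r=0,\qquad h(x)-u+w=0,\qquad p=t. \tag{2.5}$$

The usual perturbation is $t=\mu e$.

**Definition 2.3** A point $v$ is an *interior point* if $\xi>0$, $\zeta>0$ and $h(x)=u-w$. It is *quasi-central* if, in addition, $p$ is a multiple of $e$.

The second notion is that of [2], applied to (2.4). Every $x>0$ can be completed to an interior point. At an interior point we have $\|y\|_\infty<1$ and

$$g=x^Tz+e^T(u+w)-y^Th(x)\ \ge\ x^Tz+\big(\|h(x)\|_1-y^Th(x)\big). \tag{2.6}$$

Both terms on the right are nonnegative.

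## 3 A merit function without a perturbation parameter

The merit function of [2] depends on $\mu$, so a change in $\mu$ can undo earlier progress. We use one function for all perturbations. Fix $\sigma\in(0,1)$ and set

$$\omega=\frac{1-\sigma}{2N},\qquad \rho=\frac2\omega .$$

**Definition 3.1** At an interior point, the merit function and its penalty term are

$$M_\theta(v)=\theta f(x)+e^T(u+w)+\rho\,\Phi(v),\qquad \Phi(v)=g\prod_{i=1}^N\Big(\frac{g}{Np_i}\Big)^{\omega}.$$

**Proposition 3.1** *At every interior point $\Phi\ge g$, with equality exactly at quasi-central points. Moreover, with $p_{\min}=\min_ip_i$,*

$$p_{\min}\ge N^{-N}\,\Phi^{-1/\omega}\,g^{1+1/\omega}. \tag{3.1}$$

*Proof.* The first assertion is the arithmetic-geometric mean inequality. Since $\prod_ip_i\le p_{\min}g^{N-1}$, we have $\Phi\ge N^{-N\omega}g^{1+\omega}p_{\min}^{-\omega}$, which is (3.1). ◇

## 4 Descent along the Newton direction

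### 4.1 Basic definitions

Throughout this section $v$ is an interior point.

**Definition 4.1** A perturbation $t$ is *admissible* at $v$ if $t\ge0$ and $e^Tt\le\sigma g$.

Let the symmetric matrix $H$ stand for the Hessian of $\theta f+y^Th$. The Newton system for (2.5) is

$$\begin{aligned}H\Delta x+\nabla h(x)\Delta y-\Delta z&=-r,\\ \nabla h(x)^T\Delta x-\Delta u+\Delta w&=0,\\ \zeta_i\Delta\xi_i+\xi_i\Delta\zeta_i&=t_i-p_i,\qquad i=1,\dots,N,\end{aligned} \tag{4.1}$$

where $\Delta\xi=(\Delta x,\Delta u,\Delta w)$ and $\Delta\zeta=(\Delta z,-\Delta y,\Delta y)$. For a fixed $\kappa>0$ we require

$$\Delta x^TH\Delta x+\frac12\sum_{i=1}^N\frac{\zeta_i}{\xi_i}\Delta\xi_i^2\ge\kappa\|\Delta x\|^2\quad\text{whenever } \nabla h(x)^T\Delta x=\Delta u-\Delta w. \tag{4.2}$$

This condition allows an indefinite $H$. It can always be enforced by adding a multiple of the identity to $H$.

We use the scaled quantities

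$$a_i=\frac{\Delta\xi_i}{\xi_i},\quad b_i=\frac{\Delta\zeta_i}{\zeta_i},\quad q_i=\frac{t_i}{p_i},\quad A=\sum_ip_ia_i^2,\quad S=\sum_i(1+q_i).$$

The last equation of (4.1) becomes

$$a_i+b_i=q_i-1. \tag{4.3}$$

**Lemma 4.1** *Under (4.2), system (4.1) has a unique solution.*

*Proof.* The system is square. For a solution of the homogeneous system, the first two equations give $\Delta x^TH\Delta x=\Delta\xi^T\Delta\zeta$, and the third gives $\Delta\xi^T\Delta\zeta=-A$. By (4.2), $-A/2\ge0$. Hence $\Delta\xi=0$, and then $\Delta\zeta=0$. ◇

### 4.2 The descent property

Let $\delta=-\nabla M_\theta(v)^T\Delta v$, where the gradient is taken with respect to all components of $v$.

**Theorem 4.1** *If $t$ is admissible and (4.2) holds, then*

$$\delta\ge\kappa\|\Delta x\|^2+\tfrac14A+\Phi S>0. \tag{4.4}$$

*Proof.* A prime denotes the derivative along $\Delta v$. The first equation of (4.1) reads

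$$\theta\nabla f=(z+\Delta z)-\nabla h\,(y+\Delta y)-H\Delta x.$$

Multiply by $\Delta x$, and use the second equation and then (4.3). This gives

$$\varphi'=(\zeta+\Delta\zeta)^T\Delta\xi-\Delta x^TH\Delta x=\sum_it_ia_i-A-\Delta x^TH\Delta x. \tag{4.5}$$

We have $t_ia_i\le\frac14p_ia_i^2+t_iq_i$ and $t_i\le g\le\Phi$. Together with (4.2), these yield

$$\varphi'\le-\kappa\|\Delta x\|^2-\tfrac14A+\Phi S .$$

Up to a constant, $\ln\Phi=(1+N\omega)\ln g-\omega\sum_i\ln p_i$. Since $p'=t-p$, we obtain $\Phi'=-\Lambda\Phi$, where

$$\Lambda=1-(1+N\omega)\frac{e^Tt}{g}+\omega\sum_iq_i. \tag{4.6}$$

Now $1-(1+N\omega)\sigma\ge1-\sigma-N\omega=N\omega$. Therefore

$$\omega S\le\Lambda\le S. \tag{4.7}$$

Hence $\rho\Phi'\le-2\Phi S$, and (4.4) follows. ◇

### 4.3 A lower bound on the decrease

Let $\hat\alpha$ be the supremum of those $\alpha$ for which $(\xi,\zeta)+\alpha(\Delta\xi,\Delta\zeta)>0$. For $0<\alpha<\hat\alpha$ and a correction $s\in\mathbb R^n$, put

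$$\varepsilon=\varepsilon(\alpha,s)=h(x+\alpha\Delta x+s)-h(x)-\alpha\nabla h(x)^T\Delta x .$$

Let $\varepsilon_+,\varepsilon_-\ge0$ be the positive and negative parts of $\varepsilon$. The trial point is

$$v(\alpha,s)=v+\alpha\Delta v+(s,\varepsilon_+,\varepsilon_-,0,0). \tag{4.8}$$

It satisfies the equality constraints of (2.4), so it is an interior point whenever $x+\alpha\Delta x+s>0$. We write $v(\alpha)=v(\alpha,0)$. A nonzero $s$ is needed only for the local rate.

**Theorem 4.2** *Let $R,\theta_0>0$ and $\beta,\tau\in(0,1)$. There is $c>0$ with the following property. Suppose that $\|x\|\le R$, that $\theta\le\theta_0$, that $t$ is admissible, and that (4.2) holds. Then every $\alpha$ with*

$$0<\alpha\le c\,p_{\min}S/\delta$$

*satisfies $\alpha\le\min(1,\tau\hat\alpha)$ and $M_\theta(v(\alpha))\le M_\theta(v)-\beta\alpha\delta$.*

*Proof.* We take $c\le\tau/10$ and reduce it as needed. The letter $C$ denotes constants independent of $v,\theta,t,H,\alpha$ and $c$.

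We have $p_{\min}S\le g+e^Tt\le2g$ and $\delta\ge gS$. Hence

$$\alpha\le\alpha S\le2c,\qquad \alpha^2\delta/p_{\min}\le c\,\alpha S\le2c^2. \tag{4.9}$$

Next, $\sum_ip_i(q_i-1)^2\le\sum_it_iq_i+g\le gS$. By (4.3) and (4.4),

$$\sum_ip_i(a_i^2+b_i^2)\le3A+2gS\le12\,\delta. \tag{4.10}$$

It follows that $|\alpha a_i|,|\alpha b_i|\le5c\le\tau/2$ for all $i$. This proves $\alpha\le\min(1,\tau\hat\alpha)$, and also $\|x+\alpha\Delta x\|\le2R$.

The first derivatives of $f$ and $h$ are Lipschitz on the ball of radius $2R$, and $\|\Delta x\|^2\le\delta/\kappa$. Thus $\|\varepsilon\|_1\le C\alpha^2\delta$ and

$$\varphi(v(\alpha))\le\varphi(v)+\alpha\varphi'+C\alpha^2\delta. \tag{4.11}$$

The terms $\varepsilon_\pm$ can only increase the products $p_i$, and the multipliers of $u$ and $w$ at the trial point are less than 2. Using $\ln(1+\lambda)\ge\lambda-\lambda^2$ for $|\lambda|\le\frac12$, we find

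$$\ln\frac{p_i(v(\alpha))}{p_i}\ge\alpha(q_i-1)-\alpha^2(a_i^2+b_i^2),$$

$$g(v(\alpha))\le g+\alpha(e^Tt-g)+\alpha^2\sum_ip_ia_ib_i+2\|\varepsilon\|_1\le g+\alpha(e^Tt-g)+C\alpha^2\delta .$$

Combine these with $\ln(1+\lambda)\le\lambda$, (4.9) and (4.10) to get

$$\ln\frac{\Phi(v(\alpha))}{\Phi}\le-\alpha\Lambda+C\frac{\alpha^2\delta}{p_{\min}}\le-\alpha\Lambda+Cc\,\alpha S .$$

Call the right-hand side $Y$. For small $c$, (4.7) gives $|Y|\le2\alpha S\le1$, and so $\exp Y\le1+Y+Y^2$. Since $Y^2\le8c\,\alpha S$ and $\Phi S\le\delta$,

$$\Phi(v(\alpha))\le\Phi-\alpha\Lambda\Phi+Cc\,\alpha\delta .$$

With (4.11) and $\alpha\le2c$, this gives $M_\theta(v(\alpha))\le M_\theta(v)-(1-Cc)\alpha\delta$. It remains to take $Cc\le1-\beta$. ◇

## 5 The linesearch interior-point Newton algorithm

**Algorithm 5.1**

**Step 0.** Choose an interior point $v_0$, numbers $\theta_0,\kappa>0$ and $\sigma,\tau\in(0,1)$, and $\beta\in(0,\frac12)$. For $k=0,1,2,\dots$ perform Steps 1 to 5.

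**Step 1.** (Perturbation.) Choose any $t_k$ that is admissible at $v_k$.

**Step 2.** (Newton direction.) Choose $H_k$ satisfying (4.2), and solve (4.1) with $\theta=\theta_k$.

**Step 3.** (Positivity.) Choose $\tau_k\in[\tau,1)$ and set $\tilde\alpha_k=\min(1,\tau_k\hat\alpha_k)$.

**Step 4.** (Sufficient decrease.) Let $v_{k+1}$ be the first of the points $v_k(\tilde\alpha_k),\,v_k(\tilde\alpha_k/2),\dots$ whose steplength $\alpha_k$ satisfies

$$M_{\theta_k}(v_{k+1})\le M_{\theta_k}(v_k)-\beta\alpha_k\delta_k. \tag{5.1}$$

Optionally, one may first try an interior point $v_k(\tilde\alpha_k,s)$ with $\|s\|\le\tilde\alpha_k\|\Delta x_k\|$.

**Step 5.** (Feasibility test.) If $\|h(x_{k+1})\|_1^2>g_{k+1}$, set $\theta_{k+1}=\theta_k/2$. Otherwise set $\theta_{k+1}=\theta_k$.

By Lemma 4.1 and Theorem 4.2, every iteration is well defined.

**Remark 5.1** Any rule that proposes a value $\mu_k\ge0$ can be used in Step 1 through

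$$t_k=\min(\mu_k,\ \sigma g_k/N)\,e.$$

After this truncation, the theory covers the inner and outer loop rule of [2], the adaptive choices of $\mu$ studied in [15], and every prescribed sequence. Step 5 is modeled on the feasibility part of the neighborhood in [2]. The dual residual appears only as a right-hand side in (4.1).

## 6 Global convergence theory

### 6.1 Assumptions

**A6.1:** The sequence $\{x_k\}$ is bounded.

**A6.2:** The sequence $\{H_k\}$ is bounded.

**A6.3:** Either $h(0)\ne0$, or $\{x_k\}$ does not converge to the origin.

Nothing is assumed about the multipliers. If the data are twice continuously differentiable and A6.1 holds, then A6.2 holds for the exact Hessian plus the least nonnegative shift that gives (4.2), because $\|y_k\|_\infty<1$. Assumption A6.3 can always be secured by appending a variable $x_{n+1}$ and the constraint $x_{n+1}-1=0$.

Let $f_{\rm low}$ be a lower bound for $\{f(x_k)\}$, and put $\hat M_k=M_{\theta_k}(v_k)-\theta_kf_{\rm low}$. Reducing $\theta$ does not increase $\theta(f-f_{\rm low})$. Hence (5.1) gives

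$$\hat M_{k+1}\le\hat M_k-\beta\alpha_k\delta_k,\qquad \hat M_k\ge\|h(x_k)\|_1+\rho\,\Phi(v_k). \tag{6.1}$$

In particular, A6.1 holds if $f$ is bounded below on $x\ge0$ and all the sets $\{x\ge0:\|h(x)\|_1\le C\}$ are bounded.

### 6.2 Convergence of the gap and the dual residual

Our first result takes the place of the inner loop theorem of [2].

**Theorem 6.1** *Under A6.1,*

$$\sum_k\alpha_k\|\Delta x_k\|^2<\infty\qquad\text{and}\qquad\sum_kg_k^{1+1/\omega}<\infty .$$

*In particular $g_k\to0$. If also $t_k\ge\sigma_0(g_k/N)e$ for some $\sigma_0>0$ and all $k$, then $\sum_kg_k<\infty$, so that only $O(1/\mu)$ iterations have $g_k\ge\mu$.*

*Proof.* By (6.1), $\sum_k\alpha_k\delta_k<\infty$ and $\{\Phi(v_k)\}$ is bounded. The first assertion follows from (4.4).

Theorem 4.2 and the backtracking rule give

$$\alpha_k\delta_k\ge\frac c2\,p_{k,\min}S_k\ge\frac c2\Big(p_{k,\min}+\min_it_{k,i}\Big).$$

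For the last inequality, keep only the term of $S_k$ whose index attains $p_{k,\min}$. Thus $p_{k,\min}$ and $\min_it_{k,i}$ are both summable. The remaining assertions follow from (3.1) and from the lower bound on $t_k$. ◇

The next proof uses the merit function only through the two facts $\sum_k\alpha_k\|\Delta x_k\|^2<\infty$ and $g_k\to0$.

**Theorem 6.2** *Under A6.1–A6.3, we have $\sum_k\alpha_k=\infty$ and $r_k\to0$.*

*Proof.* Step 4 guarantees

$$\|x_{k+1}-x_k\|\le2\alpha_k\|\Delta x_k\|. \tag{6.2}$$

Suppose that $\sum_k\alpha_k<\infty$. By Theorem 6.1 and the Cauchy-Schwarz inequality, $\sum_k\alpha_k\|\Delta x_k\|<\infty$. So $x_k$ converges to some $\bar x$. We claim that there is an index $j$ with

$$\liminf_k\xi_{k,j}>0\qquad\text{and}\qquad\sum_k\alpha_k|\Delta\xi_{k,j}|<\infty. \tag{6.3}$$

If $\bar x\ne0$, any positive component of $\bar x$ serves. If $\bar x=0$, then A6.3 gives $h_i(0)\ne0$ for some $i$. We treat $h_i(0)>0$. The other sign follows by exchanging $u_i$ with $w_i$ and $y_i$ with $-y_i$.

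Omit the index $k$. For large $k$ we have $u_i=w_i+h_i(x)\ge w_i+h_i(0)/2$. Since $(1-y_i)u_i\le g\to0$, we also have $y_i\ge0$. The complementarity equations for $u_i$ and $w_i$ have the form

$$(1-y_i)\Delta u_i-u_i\Delta y_i=\gamma_1,\qquad(1+y_i)\Delta w_i+w_i\Delta y_i=\gamma_2,$$

with $|\gamma_1|,|\gamma_2|\le g$. Eliminate $\Delta y_i$ and substitute $\Delta w_i=\Delta u_i-\nabla h_i^T\Delta x$ to obtain

$$\big[w_i(1-y_i)+u_i(1+y_i)\big]\Delta u_i=u_i(1+y_i)\nabla h_i^T\Delta x+w_i\gamma_1+u_i\gamma_2 .$$

Hence $|\Delta u_i|\le|\nabla h_i^T\Delta x|+2g$, and (6.3) holds for the component $u_i$.

By (6.3), $\sum_k\alpha_k(1+|a_{k,j}|)<\infty$. By (4.3) and $q_{k,j}\ge0$,

$$\zeta_{k+1,j}=\zeta_{k,j}(1+\alpha_kb_{k,j})\ge\zeta_{k,j}\big(1-\alpha_k(1+|a_{k,j}|)\big).$$

A tail of the corresponding infinite product is positive, so $\liminf_k\zeta_{k,j}>0$. Then $\liminf_kp_{k,j}>0$, which contradicts $g_k\to0$. Therefore $\sum_k\alpha_k=\infty$.

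We turn to the dual residual. The first equation of (4.1) gives

$$\begin{aligned}r_{k+1}={}&(1-\alpha_k)r_k-\alpha_kH_k\Delta x_k+\theta_k\big(\nabla f(x_{k+1})-\nabla f(x_k)\big)\\&+\big(\nabla h(x_{k+1})-\nabla h(x_k)\big)y_{k+1}-(\theta_k-\theta_{k+1})\nabla f(x_{k+1}).\end{aligned}$$

By A6.1, A6.2, (6.2) and $\|y_{k+1}\|_\infty<1$, there is a constant $C$ such that

$$\|r_{k+1}\|\le(1-\alpha_k)\|r_k\|+C\alpha_k\|\Delta x_k\|+C(\theta_k-\theta_{k+1}).$$

Fix $\nu>0$ and put $R_k=\max(\|r_k\|-\nu,0)$. Since $C\|\Delta x_k\|\le\nu+C^2\|\Delta x_k\|^2/(4\nu)$, we have

$$R_{k+1}\le(1-\alpha_k)R_k+\eta_k,\qquad\eta_k=\frac{C^2}{4\nu}\alpha_k\|\Delta x_k\|^2+C(\theta_k-\theta_{k+1}).$$

The numbers $\eta_k$ are nonnegative and summable. For $k>l$,

$$R_k\le R_l\prod_{i=l}^{k-1}(1-\alpha_i)+\sum_{i\ge l}\eta_i .$$

Letting $k\to\infty$ and then $l\to\infty$ gives $R_k\to0$. As $\nu$ was arbitrary, $r_k\to0$. ◇

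**Remark 6.1** It matters that $z$ is carried by the Newton step. Take $m=0$, $f(x)=\frac12(x_1+1)^2+\frac12(x_2-2)^2$, $\theta=1$, $H=I$, $t=0$, and start at $x=(1/10,1)$. Before each step, reset $z=x_1^2X^{-1}e$, so that the iterate is exactly quasi-central. Then $\Delta x_1=-(1+x_1)/2$ and $0<\Delta x_2\le1$. The steplengths $\alpha=x_1/(1+x_1)$ halve $x_1$, and their sum is at most $1/5$. Thus $g\to0$ and $\sum\alpha\|\Delta x\|^2<\infty$, but $x_2\le6/5$ throughout. The only KKT point is $(0,2)$.

### 6.3 The main theorem

**Theorem 6.3** *Let Algorithm 5.1 be run with any admissible perturbations, and assume A6.1–A6.3. Then $\{(y_k,z_k)\}$ is bounded, and exactly one of the following holds.*

*(a) The weight $\theta_k$ is eventually equal to a constant $\theta>0$, and*

$$F(x_k,\,y_k/\theta,\,z_k/\theta)\to0 .$$

*Every limit point of $\{x_k\}$ is a KKT point of (2.1).*

*(b) The weight $\theta_k$ tends to zero, and every limit point of $\{x_k\}$ is stationary for the constraint violation. Let $K=\{k:\theta_k<\theta_{k-1}\}$. Every limit point of $\{x_k\}_{k\in K}$ satisfies (2.3) with $\|y\|_\infty=1$, and it is either infeasible or a feasible point at which the error bound fails.*

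*Proof.* We have $\|y_k\|_\infty<1$, and $z_k=\theta_k\nabla f(x_k)+\nabla h(x_k)y_k-r_k$ is bounded by Theorem 6.2.

Suppose that $\theta_k$ is eventually constant. Step 5 then gives $\|h(x_k)\|_1^2\le g_k$ for large $k$. Since $x_k^Tz_k\le g_k\to0$ and $r_k\to0$, statement (a) follows.

Otherwise $\theta_k\to0$, and so

$$\nabla h(x_k)y_k-z_k\to0. \tag{6.4}$$

By (6.4), (2.6) and $g_k\to0$, every limit point of $\{(x_k,y_k,z_k)\}$ satisfies (2.3).

Consider a subsequence of $K$ along which $(x_k,y_k,z_k)\to(x^*,y^*,z^*)$. If $h(x^*)\ne0$, then (2.3) gives $\|y^*\|_\infty=1$ and we are done. Assume that $h(x^*)=0$, and put $\pi_k=\|h(x_k)\|_1$. Along the subsequence $\pi_k\to0$ and $\pi_k^2>g_k>0$. By (2.6),

$$y_k^Th(x_k)-x_k^Tz_k\ge\pi_k-g_k\ge\pi_k(1-\pi_k). \tag{6.5}$$

Thus $\|y_k\|_\infty\ge1-\pi_k$, and $\|y^*\|_\infty=1$.

Suppose that the error bound holds at $x^*$. Then there are $\hat x_k\in\Omega$ with $\|\hat x_k-x_k\|=O(\pi_k)$. Using (6.4), $z_k^T\hat x_k\ge0$ and (6.5), we obtain

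$$\begin{aligned}0=y_k^Th(\hat x_k)&=y_k^Th(x_k)+\big(\nabla h(x_k)y_k\big)^T(\hat x_k-x_k)+O(\pi_k^2)\\&\ge y_k^Th(x_k)-x_k^Tz_k-o(\pi_k)\ \ge\ \pi_k-o(\pi_k).\end{aligned}$$

This is impossible for large $k$. ◇

The first corollary recovers the KKT conclusion under a nonsingularity hypothesis of the kind used in [2].

**Corollary 6.1** *Assume A6.1–A6.3. Suppose that at each limit point $x^*$ of $\{x_k\}$ the matrix $F'(x^*,y,z)$ exists and is nonsingular for some $(y,z)$. Then alternative (a) holds.*

*Proof.* In alternative (b), some limit point satisfies (2.3) with multipliers $y^*\ne0$ and $z^*$. The vector $(0,y^*,z^*)$ then lies in the null space of $F'(x^*,y,z)$ for every $(y,z)$. ◇

For linear constraints we need no rank condition, no strictly feasible point, and no assumption on the iterates.

**Corollary 6.2** *Let $h$ be affine with $h(0)\ne0$, let $\Omega$ be nonempty and bounded, and let $f$ be bounded below on $x\ge0$. If A6.2 holds, then alternative (a) holds for every starting point and all admissible perturbations, including $t_k\equiv0$.*

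*Proof.* The polyhedra $\{x\ge0:\|h(x)\|_1\le C\}$ have the same recession cone as $\Omega$, so they are bounded. Thus A6.1 follows from (6.1). If $x$ satisfies (2.3) and $\hat x\in\Omega$, then

$$0=y^Th(\hat x)=y^Th(x)+z^T(\hat x-x)\ge\|h(x)\|_1 ,$$

so $x$ is feasible. The error bound holds at every feasible point [11]. This excludes (b). ◇

## 7 Local convergence rate

We now show that the merit function does not obstruct the local behavior of Newton's method. To avoid the Maratos effect we compute the optional vector $s$ by repeated second-order corrections, a standard device [16].

Omit the index $k$. Put $\bar x=x+\tilde\alpha\Delta x$ and

$$B=\bar X^2\nabla h(x)\big(\nabla h(x)^T\bar X^2\nabla h(x)\big)^{-1}.$$

Starting from $s=0$, repeat

$$s\leftarrow s-B\,\varepsilon(\tilde\alpha,s)\qquad\text{until}\qquad\|\varepsilon(\tilde\alpha,s)\|_1\le g\|\Delta v\|. \tag{7.1}$$

Abandon the correction if $B$ is undefined, if a repetition fails to halve $\|\varepsilon\|_1$, or if the result violates the conditions of Step 4. The procedure is finite, because $\Delta v\ne0$ by (4.4). For affine $h$ it gives $s=0$.

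**Theorem 7.1** *Assume A6.1–A6.3 and alternative (a). Let $x^*$ be a limit point at which the standard assumptions hold, with multipliers $(y^*,z^*)/\theta$, and assume $\|y^*\|_\infty<1$. Suppose that for all large $k$ the correction (7.1) is tried and*

$$H_k=\nabla_x^2(\theta f+y_k^Th)(x_k),\qquad t_k\le g_kp_k,\qquad\tau_k=\max(\tau,\,1-\|\Delta v_k\|).$$

*Then $v_k$ converges q-quadratically to $v^*=(x^*,0,0,y^*,z^*)$.*

The exact Hessian satisfies (4.2) near $v^*$ if $\kappa$ is less than its smallest eigenvalue on the null space of the active gradients. This is because $\zeta_i/\xi_i\to\infty$ for every active component.

*Proof.* All limit points of $\{x_k\}$ are KKT points, and $x^*$ is an isolated KKT point. By (6.2) and Theorem 6.1, $x_{k+1}-x_k\to0$, so the set of limit points is connected. Hence $x_k\to x^*$. The multipliers are bounded and their limit is unique. Since $g_k\to0$ and $\|y^*\|_\infty<1$, also $u_k,w_k\to0$. Thus $v_k\to v^*$.

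A null vector of the Jacobian of (2.5) at $v^*$ has $\Delta u=\Delta w=0$. Its other components form a null vector of the KKT Jacobian of (2.1) with objective $\theta f$. The Jacobian of (2.5) is therefore nonsingular at $v^*$.

Omit $k$ and put $d=\|\Delta v\|$. Since $g=O(\|v-v^*\|)$ and $\|t\|\le g^2$, the usual Newton estimate gives

$$v+\Delta v-v^*=O(\|v-v^*\|^2),\qquad d/\|v-v^*\|\to1. \tag{7.2}$$

*The steplength.* For each $i$, one of $\xi_i^*,\zeta_i^*$ is positive, so one of $a_i,b_i$ is $O(d)$. By (4.3) and $q_i\le g$, the other is $-1+O(d)$. Hence $\tilde\alpha=1-O(d)$. Of the factors $1+\tilde\alpha a_i$ and $1+\tilde\alpha b_i$, one is $1+O(d)$. The other is $O(d)$ and is at least $1-\tau_k=d$.

*The correction.* By linear independence, the inverse in $B$ is bounded. Also $\nabla h(x)^TB=I$ and $\varepsilon(\tilde\alpha,0)=O(\|\Delta x\|^2)$. By induction, each repetition in (7.1) multiplies $\|\varepsilon\|_1$ by $O(d)$, and $s=\bar X^2\,O(\|\Delta x\|^2)$ throughout. For large $k$ the correction therefore succeeds, with

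$$\bar x_i+s_i=\bar x_i(1+o(1)),\qquad z^Ts=o(\|\Delta x\|^2),\qquad\|\varepsilon\|_1\le gd .$$

Let $v^+=v(\tilde\alpha,s)$. Then $p_i(v^+)\ge dp_i/2$ and $g(v^+)\le Cdg$. Consequently

$$\Phi(v^+)\le(Cd)^{1+N\omega}(d/2)^{-N\omega}\,\Phi=O(d)\,\Phi. \tag{7.3}$$

*The decrease.* With $y$ fixed, the function $\varphi+y^T(h(x)-u+w)$ of $\xi$ agrees with $\varphi$ at $v$ and at $v^+$. Its gradient at $v$ is $\zeta+(r,0,0)$, its derivative along $\Delta\xi$ is $\varphi'$, and its Hessian in $x$ is $H$. Taylor's theorem and the estimates above give

$$\varphi(v^+)-\varphi(v)=\tilde\alpha\varphi'+\tfrac12\Delta x^TH\Delta x+o(\|\Delta x\|^2+g).$$

The $a_i$ are bounded, so $A=O(g)$ and $\sum_it_ia_i=O(g^2)$. By (4.6), $\Lambda\to1$. By (4.4), $\|\Delta x\|^2+\Phi=O(\delta)$. Now (4.5) and (7.3) yield

$$\delta=\Delta x^TH\Delta x+A+\rho\Phi+o(\delta),$$

$$M_\theta(v^+)-M_\theta(v)=-\tfrac12\Delta x^TH\Delta x-A-\rho\Phi+o(\delta)\le-\tfrac12\delta+o(\delta).$$

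Since $\beta<\frac12$, the point $v^+$ is accepted for large $k$. Finally $v^+=v+\Delta v+O(d^2)$, and (7.2) completes the proof. ◇

## 8 Summary and concluding remarks

We have shown that the proposal of Argáez and Tapia, to monitor feasibility and complementarity but not the dual residual, can be carried out without a nonsingular Jacobian. Under Assumptions A6.1–A6.3, Algorithm 5.1 is globally convergent in the sense of Theorem 6.3 for every admissible sequence of perturbations. A local error bound is the only constraint qualification involved.

These results concern the modified method, not the original algorithm of [2]. They rely on a common primal and dual steplength. We have bounded the number of iterations with a large gap, but we give no worst-case iteration bound for the dual residual, and we report no numerical experiments. Which admissible perturbations are the most efficient remains open.
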